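# Restricted isometry constants where sparse recovery can fail for partial Fourier matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davies and Gribonval showed that $\ell^1$ recovery of $m$-sparse vectors can fail when the restricted isometry constant (RIC) $\delta_{2m}$ is close to $1/\sqrt2$. Their matrices have only one more column than rows. We ask where failure begins for matrices made of a few rows of the $N$-point discrete Fourier transform.

With the usual normalisation, and as $m\to\infty$, the sharp threshold for $\delta_{2m}$ is $\sqrt3-1$ and that for $\delta_m$ is $\sqrt2-1$. We find it at every order proportional to $m$. Sufficiency holds for all matrices with unit norm columns. Failure is obtained with $O(m\log^4N)$ specially chosen rows, for every $N$ between $m^{14}$ and $\exp(m^{c})$, where $c>0$ is small. If re-scaling is allowed, such matrices also approach the Davies–Gribonval constant for $\ell^p$, for each $0<p\le1$.

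Pairs of real orthonormal bases behave better. Their threshold for $\delta_{2m}$ lies between $0.77$ and $0.811$; we do not determine it exactly.

**Key-words:** compressed sensing, restricted isometry property, partial Fourier matrix, null space property, pair of orthonormal bases.

## 1 Introduction and state of the art

The sharp RIC conditions for sparse recovery are sharp over the class of all matrices. The examples of Davies and Gribonval [8] are tight frames of size $(N-1)\times N$, built around a single null vector.

A partial Fourier matrix, the original sensing matrix of compressed sensing [7], is very different. It can have far fewer rows than columns, its Gram matrix is circulant, and every translate of a null vector is again a null vector. One might expect that a bad null vector would then force a much larger RIC. This paper determines whether it does.

The argument has two parts:

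- we prove a recovery condition that uses only the normalisation of the columns;
- we plant a magnified copy of any fixed real dictionary inside a partial Fourier matrix, which shows that Fourier structure gives nothing more.

### 1.1 Notations

For a dictionary $\Phi$ with $N$ columns and $0<p\le1$, we say that $\ell^p$ recovers $y^\star$ if $y^\star$ is the unique minimiser of $\|y\|_p$ subject to $\Phi y=\Phi y^\star$. We write $\mathcal N(\Phi)$ for the null space, and $y_T$ for $y$ with its entries outside $T$ set to zero. The RIC $\delta_k(\Phi)$ is the least $\delta$ such that
$$\big|\|\Phi y\|_2^2-\|y\|_2^2\big|\le\delta\|y\|_2^2\quad\text{for all $k$-sparse }y.$$

Put $e(u)=\exp(2\pi iu)$. For $\Omega\subset\mathbb Z_N$ of size $M$, the partial Fourier matrix is
$$F_\Omega=M^{-1/2}\big(e(\omega x/N)\big)_{\omega\in\Omega,\ x\in\mathbb Z_N}.$$
Its columns have unit norm. Its RIC is taken over complex vectors, while all our failing vectors and their competitors are real.

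### 1.2 Known conditions for sparse recovery

All $m$-sparse vectors are recovered if and only if
$$\|z_T\|_p^p<\|z_{T^c}\|_p^p\quad\text{for all nonzero }z\in\mathcal N(\Phi)\text{ and all }|T|\le m. \tag{1}$$
This is the null space property [12, 13].

For $p=1$ and unrestricted dictionaries, the sharp threshold for $\delta_{tm}$ is $\sqrt{(t-1)/t}$ when $t\ge4/3$ (Cai and Zhang [6]) and $t/(4-t)$ when $t<4/3$ (Zhang and Li [17]). The same curve governs the LASSO [19].

For general $p$ and real dictionaries, the sharp threshold for $\delta_{2m}$ is
$$\delta(p)=\frac{\eta_p}{2-p-\eta_p},\qquad\text{where }\ \eta_p^{2/p}+1=\tfrac2p(1-\eta_p),\quad 0<\eta_p<1.$$
Failure above $\delta(p)$ is due to [8], and success below it to [18].

Less is known for restricted classes. With unit norm columns, $\ell^1$ can fail at $\delta_m=(m-1)/(2m-1)$ [5]. A uniformly random $\Omega$ of size $O(k\log^4N)$ has small $\delta_k$ [15], but this does not say which values of $\delta_k$ guarantee recovery. The classical conditions for pairs of orthonormal bases use the coherence [10, 11]. We know of no earlier sharp RIC threshold, at orders proportional to $m$, for these classes.

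### 1.3 Contributions

Define
$$\Delta(t)=\begin{cases}(\sqrt2-1)\,t,&0<t\le\sqrt2,\\ \sqrt{t^2-1}-t+1,&t\ge\sqrt2,\end{cases}\qquad\qquad \Lambda_k=1+\frac{2+\sqrt k}{2k-2}.$$

**Theorem 1.** *Let $\Phi$ be a real or complex dictionary with unit norm columns, and let $k\ge2$. If $\Lambda_k\,\delta_k(\Phi)<\Delta(k/m)$, then $\ell^1$ recovers every $m$-sparse vector.*

Since $\Lambda_k\to1$, the next result shows that this is asymptotically sharp, even for heavily undersampled Fourier matrices.

**Theorem 2.** *For all $t>0$ and $\epsilon>0$ there is $C$ with the following property. If $m\ge C$ and $m^{14}\le N\le\exp(m^{1/C})$, then some $\Omega\subset\mathbb Z_N$ with $|\Omega|\le Cm\log^4N$ satisfies*
$$\delta_{\lceil tm\rceil}(F_\Omega)\le\Delta(t)+\epsilon,$$
*while $\ell^1$ fails to recover some $m$-sparse vector.*

The thresholds for large $m$ compare as follows.

| | $\delta_m$ | $\delta_{2m}$ | $\delta_{3m}$ |
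|---|---|---|---|
| all dictionaries [6, 17] | $1/3$ | $1/\sqrt2\approx0.707$ | $\sqrt{2/3}\approx0.816$ |
| partial Fourier | $\sqrt2-1\approx0.414$ | $\sqrt3-1\approx0.732$ | $2\sqrt2-2\approx0.828$ |

In [8] a dictionary may be multiplied by a constant before its RIC is measured. Under that convention, Fourier matrices have no advantage at order $2m$.

**Theorem 3.** *For all $0<p\le1$ and $\epsilon>0$ there is $C$ with the following property. If $m\ge C$ and $m^{14}\le N\le\exp(m^{1/C})$, then there are $\Omega\subset\mathbb Z_N$ with $|\Omega|\le Cm\log^4N$ and a scalar $a>0$ such that $\delta_{2m}(aF_\Omega)\le\delta(p)+\epsilon$, while $\ell^p$ fails to recover some $m$-sparse vector.*

Some structures do give more than normalisation does.

**Theorem 4.** *Consider dictionaries $[U_1,U_2]$ with $U_1,U_2$ real orthogonal.*

1. *If $\delta_{2m}\le0.77$, then $\ell^1$ recovers every $m$-sparse vector.*
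2. *For every $\epsilon>0$ there are $m$ and such a dictionary with $\delta_{2m}\le\sqrt{4\sqrt2-5}+\epsilon\approx0.8105+\epsilon$ for which $\ell^1$ fails to recover some $m$-sparse vector.*

Section 2 introduces a fractional isometry measure and proves Theorem 1. Section 3 constructs the Fourier matrices, and Section 4 treats pairs of bases.

## 2 Isometry measures for dictionaries with unit norm columns

For real $\kappa>0$, and with $0/0=0$, let
$$\|\nu\|_{(\kappa)}^2=\inf\Big\{\sum_i\frac{|\nu_i|^2}{\pi_i}:\ 0\le\pi_i\le1,\ \sum_i\pi_i\le\kappa\Big\}.$$
For integer $\kappa$ this is the $k$-support norm [1], in the variational form of [2]. It dominates $\|\nu\|_2$. Taking $\pi_i=|\nu_i|/h$ shows that
$$\|\nu\|_\infty\le h\ \text{ and }\ \|\nu\|_1\le\kappa h\quad\Longrightarrow\quad\|\nu\|_{(\kappa)}^2\le h\|\nu\|_1. \tag{2}$$

**Definition 1 (Fractional isometry constants).** For a Hermitian matrix $E$, let $\lambda_\kappa^\pm(E)$ be the least nonnegative numbers such that
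$$-\lambda_\kappa^-(E)\,\|\nu\|_{(\kappa)}^2\le\nu^*E\nu\le\lambda_\kappa^+(E)\,\|\nu\|_{(\kappa)}^2\quad\text{for all complex }\nu.$$

If $E$ is real it suffices to test real $\nu$, since the same $\pi$ can be used for the real and imaginary parts.

**Proposition 1.** *If $\Phi$ has unit norm columns and $k\ge2$, then $\lambda_k^\pm(\Phi^*\Phi-I)\le\Lambda_k\,\delta_k(\Phi)$.*

*Proof.* The matrix $E=\Phi^*\Phi-I$ has zero diagonal. Let $x$ have $n>k$ nonzero entries and, as in [14], restrict it to a uniformly random $k$-subset of its support. In expectation this multiplies $x^*Ex$ by $\frac{k(k-1)}{n(n-1)}$ and $\|x\|_2^2$ by $k/n$. Hence every $x$ satisfies
$$|x^*Ex|\le\delta_k\Big(1+\frac{(\|x\|_0-k)_+}{k-1}\Big)\|x\|_2^2. \tag{3}$$

Given $\nu$ and an admissible $\pi$ that is positive on its support, let $X_i=\nu_i/\pi_i$ with probability $\pi_i$ and $X_i=0$ otherwise, independently. Then $\mathbb E\,X^*EX=\nu^*E\nu$, because the diagonal vanishes.

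The number $n_i$ of nonzero entries other than $X_i$ is independent of $X_i$. Its mean and variance are at most $k$, so $\mathbb E(n_i+1-k)_+\le1+\sqrt k/2$. Taking expectations in (3) gives $|\nu^*E\nu|\le\Lambda_k\delta_k\sum_i|\nu_i|^2/\pi_i$. ∎

Like Cai and Zhang [6], we compare two vectors with the same image under $\Phi$. Proposition 1 lets us sparsify them separately, and this is the source of the improvement.

**Lemma 1 (Splitting a failing vector).** *Let $z\ne0$ be nonnegative, let $T$ index its $m$ largest entries, and suppose $\|z_T\|_1\ge\|z_{T^c}\|_1$. For $k=tm$ there are real vectors with $\nu-\mu=z$ and*
$$\|\nu\|_2^2-\|\mu\|_2^2\ge\Delta(t)\big(\|\nu\|_{(k)}^2+\|\mu\|_{(k)}^2\big). \tag{4}$$

*Proof.* Scale so that $\|z_T\|_1=m$. The entries outside $T$ are then at most $1$ and sum to at most $m$. Write $\Delta=\Delta(t)$ and set
$$\gamma=\begin{cases}1/\sqrt2,&t\le\sqrt2,\\ \sqrt{t^2-1}/t,&t\ge\sqrt2,\end{cases} \tag{5}$$
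$$c=\frac{1-\gamma}{2\gamma},\qquad\tau=\frac1{t\gamma},\qquad u=\min(1,t/\sqrt2),\qquad v=t-u.$$
These constants satisfy $\Delta<u$, $c\le\tau/2$, $v\tau<1$ and
$$\Delta\Big[\frac{(1+c)^2}{u}+\frac1{4v}+\frac1{4t\gamma^2}\Big]=1+2c. \tag{6}$$

To check (6) for $t\ge\sqrt2$, put $q=\sqrt{(t-1)/(t+1)}\ge\sqrt2-1$. Then
$$\Delta=\frac{2q}{1+q},\qquad v\tau=q,\qquad1+2c=\frac{1+q^2}{2q},$$
and the bracket equals
$$\frac{(1+q)^4+2(1-q^2)+(1-q^4)}{16q^2}=\frac{(1+q)(1+q^2)}{4q^2}.$$
For $t\le\sqrt2$, the numbers $\Delta,u,v$ are proportional to $t$, so (6) follows from the case $t=\sqrt2$.

Define
$$\mu_i=\begin{cases}c,&i\in T,\\-z_i/2,&i\notin T,\ z_i\le\tau,\\0,&i\notin T,\ z_i>\tau,\end{cases}\qquad\pi_i=\begin{cases}u,&i\in T,\\ \min(1,vz_i),&i\notin T,\end{cases}$$
and $\nu=z+\mu$. Then $\sum\pi_i\le k$. Also $\|\mu\|_\infty\le\tau/2$ and $\|\mu\|_1\le m(c+\frac12)=k\tau/2$, so (2) applies to $\mu$. It is therefore enough to prove $\sum_if_i\le0$, where
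$$f_i=\Delta\frac{\nu_i^2}{\pi_i}+\frac{\Delta\tau}2|\mu_i|-\nu_i^2+\mu_i^2.$$

On $T$, $f_i$ is a concave function of $z_i$, because $\Delta<u$. These $z_i$ have mean $1$, so
$$\sum_{i\in T}f_i\le m\Big[\frac{\Delta(1+c)^2}u+\frac{\Delta\tau c}2-1-2c\Big].$$

Outside $T$ we claim that $f_i\le\Delta\big(\frac1{4v}+\frac\tau4\big)z_i$. This is an equality if $z_i\le\tau$. If $z_i>\tau$, then $\tau<1$, hence $t>\sqrt2$, and
$$f_i=z_i\big(\Delta\max(z_i,1/v)-z_i\big)\le z_i\max(0,\Delta/v-\tau).$$
The claim then reduces to $3\Delta\le q(4+\Delta)$, which is equivalent to $q\ge1/3$ and so holds.

Add the two bounds and use $\frac\tau2(c+\frac12)=1/(4t\gamma^2)$. By (6), $\sum_if_i\le0$. ∎

*Proof of Theorem 1.* Suppose $z$ violates (1) with $p=1$. After multiplying the columns by unimodular scalars we may assume $z\ge0$. Take $\nu,\mu$ from Lemma 1 and put $E=\Phi^*\Phi-I$. Since $\Phi\nu=\Phi\mu$, Proposition 1 gives
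$$\|\nu\|_2^2-\|\mu\|_2^2=\mu^*E\mu-\nu^*E\nu\le\Lambda_k\delta_k\big(\|\nu\|_{(k)}^2+\|\mu\|_{(k)}^2\big).$$
This contradicts (4). ∎

## 3 Fourier dictionaries with small RIC where $\ell^p$ can fail

Theorems 2 and 3 follow from a general result.

**Theorem 5 (Planting).** *Fix a real dictionary $\Psi$ with $n$ columns, a real vector $z\in\mathcal N(\Psi)$, and numbers $\kappa>0$, $0<p\le1$, $\epsilon>0$. Put $E=\Psi^T\Psi-I$. There is $C$ such that, for all integers $B\ge C$ and $B^{14}\le N\le\exp(B^{1/C})$, some $\Omega\subset\mathbb Z_N$ with $|\Omega|\le CB\log^4N$ has the following properties.*

1. *Every unit vector $y\in\mathbb C^N$ with $\|y\|_0\le\kappa B$ satisfies*
$$1-\lambda_\kappa^-(E)-\epsilon\le\|F_\Omega y\|_2^2\le1+\lambda_\kappa^+(E)+\epsilon.$$
2. *$\mathcal N(F_\Omega)$ contains a real vector $z^\sharp-u$, where $z^\sharp$ consists of $B$ copies of each entry of $z$ together with zeros, and $\|u\|_p^p\le\epsilon B$.*

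If $\Psi$ has unit norm columns and $\kappa=k\ge2$ is an integer, Proposition 1 gives $\delta_{kB}(F_\Omega)\le\Lambda_k\delta_k(\Psi)+\epsilon$. So every null vector of a normalised real dictionary reappears, magnified, for a Fourier matrix whose RIC is barely larger when $k$ is large.

The proofs come after four lemmas. The first supplies the dictionary to be planted for Theorem 2. It is a tight frame of the type used in [8], with one constant row added.

**Lemma 2 (The model dictionary).** *Let $\delta>\Delta(t)$. There are an integer $m_1$, a number $\kappa>tm_1$, a real dictionary $\Psi$ with $\lambda_\kappa^\pm(\Psi^T\Psi-I)\le\delta$, and $z\in\mathcal N(\Psi)$ with $\|z_T\|_1>\|z_{T^c}\|_1$ for some $|T|=m_1$.*

*Proof.* Let $\rho=m_0/n\in(0,1)$. Let $z$ have $m_0$ entries $1-\rho$ and $n-m_0$ entries $-\rho$. Then $z\perp\mathbf 1$ and $\|z\|_2^2=m_0(1-\rho)$. The positive entries carry exactly half of $\|z\|_1$, so $m_1=m_0+1$ entries carry more than half.

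Take $\kappa=t(m_0+2)$ and choose $\Psi$ with
$$\Psi^T\Psi=I+E,\qquad E=-\frac{zz^T}{\|z\|_2^2}+\frac\delta\kappa\mathbf 1\mathbf 1^T.$$
The matrix $I+E$ is positive semidefinite and annihilates $z$. By Cauchy–Schwarz, $\langle\mathbf 1,\nu\rangle^2\le\kappa\|\nu\|_{(\kappa)}^2$, so $\lambda_\kappa^+(E)\le\delta$.

For the lower bound, use $X^2-Y^2\le(X+\vartheta Y)^2/(1-\vartheta^2)$, valid for $|\vartheta|<1$. For any real $s$ making the denominator below positive, it gives
$$-\nu^TE\nu\le\frac{\langle z+s\mathbf 1,\nu\rangle^2}{\|z\|_2^2-\kappa s^2/\delta}\le\frac{\sum_i\pi_i(z_i+s)^2}{\|z\|_2^2-\kappa s^2/\delta}\sum_i\frac{\nu_i^2}{\pi_i}.$$
Hence $\lambda_\kappa^-(E)\le\delta$ as soon as $Q(\rho,s,\kappa/m_0)<\delta(1-\rho)$, where
$$Q(\rho,s,t)=ts^2+\max_{0\le j\le\min(1,t)}\big[j(1-\rho+s)^2+(t-j)(\rho-s)^2\big].$$

We evaluate $Q$ at $\rho=1-\gamma$, with $\gamma$ from (5).

- If $t\le\sqrt2$, take $s=\rho-\frac12$. Both squares inside the maximum equal $\frac14$, and $Q=t(\gamma^2-\gamma+\frac12)=\gamma\Delta(t)$.
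- If $t\ge\sqrt2$, take $s=\frac\rho2-\frac1{2t}$. Since $t\gamma\ge1$, the maximum is at $j=1$, and $Q=\frac12\big[t\gamma^2-2(t-1)\gamma+t-\frac1t\big]=\gamma\Delta(t)$.

In both cases $Q<\delta(1-\rho)$. By continuity this persists for a nearby rational $\rho$ and large $m_0$. ∎

We now fix the data of Theorem 5. Implied constants may depend on these data but not on $B$ or $N$, and $o(1)$ refers to $B\to\infty$.

Let $L=nB$. Divide $\{1,\dots,L\}$ into $n$ blocks of size $B$, and let $b(i)$ be the block containing $i$. Put $\sigma=B^{-1/(100n)}$, and let $\mathbb T$ be the unit circle.

On $L$ generic columns, a random Fourier row resembles a uniform point of $\mathbb T^L$. We bias that point so that its normalised block sums have covariance close to $\Psi^T\Psi$. This is analogous to the negatively spiked Gaussian model used in [9] to study certification of the RIC.

**Lemma 3 (A weight on the torus).** *There are a function $w:\mathbb T^L\to[0,\infty)$, a number $w_0=1+o(1)$ and a real symmetric matrix $E'=E+o(1)$ with the following properties, where $H_{il}=E'_{b(i)b(l)}/B$.*

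1. *We have $w=O(B^{1/10})$, and $\sum_iz_{b(i)}\theta_i=O(\sigma\sqrt B)$ wherever $w(\theta)>0$.*
2. *Uniformly in $\theta$,*
$$w(\theta)=w_0+\sum_{i\ne l}H_{il}\,\theta_i\bar\theta_l+r(\theta)+O(B^{-2}).$$
*Here $r$ is a trigonometric polynomial of degree at most $15$ in each variable, with $\|r\|_\infty=O(B)$ and $\sum_{h\in\mathbb Z^L}|\hat r(h)|^6=O(B^{-7.4})$.*

The proof is in the Appendix.

Treating characters without short additive relations as independent variables is classical [16]. When $N$ is only polynomial in $B$, long relations are unavoidable. We control their effect through a sixth moment.

**Lemma 4 (From the torus to $\mathbb Z_N$).** *For large $B$ and $N\ge B^{14}$ there are $a_1,\dots,a_L\in\mathbb Z_N$ with the following properties.*

1. *Two multisets of four indices give the same sum of the $a_i$ only if they are equal.*
2. *With $\theta(\omega)=(e(a_i\omega/N))_{i\le L}$, the matrix*
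$$\Gamma(x,x')=\frac1N\sum_{\omega\in\mathbb Z_N}w(\theta(\omega))\,e\big((x'-x)\omega/N\big)$$
*equals $w_0I+\mathcal H+O(B^{-7/6})$ entrywise. Here $\mathcal H(x,x')=H_{il}$ if $x-x'=a_i-a_l$ with $i\ne l$, and $\mathcal H(x,x')=0$ otherwise.*

*Proof.* Choose the $a_i$ independently and uniformly. Property 1 fails with probability at most $4L^8/N=o(1)$. When it holds, the differences $a_i-a_l$ with $i\ne l$ are nonzero and distinct, so $\mathcal H$ is well defined.

Let $R(\omega)=r(\theta(\omega))$ and $\hat R(x)=N^{-1}\sum_\omega R(\omega)e(-x\omega/N)$. Then
$$\sum_x|\hat R(x)|^6=\mathbb E\;R(\omega_1)R(\omega_2)R(\omega_3)\overline{R(\omega_4)R(\omega_5)R(\omega_6)},$$
where $\omega_1,\dots,\omega_5$ are independent and uniform, and $\omega_6=\omega_1+\omega_2+\omega_3-\omega_4-\omega_5$.

Fix the $\omega_s$, expand the six copies of $r$, and average over the $a_i$. A term with multi-indices $h^1,\dots,h^6$ survives exactly when, for every $i$,
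$$\sum_{s\le3}(h_i^s-h_i^6)\,\omega_s-\sum_{s=4,5}(h_i^s-h_i^6)\,\omega_s\equiv0\pmod N.$$
The coefficients here have modulus at most $30$. Only a fraction $O(1/N)$ of the tuples $(\omega_1,\dots,\omega_5)$ satisfy a nontrivial relation of that size. For all other tuples, only the terms with $h^1=\dots=h^6$ survive. Thus
$$\mathbb E_a\sum_x|\hat R(x)|^6\le\sum_h|\hat r(h)|^6+O(B^6/N)=O(B^{-7.4}).$$
By Markov's inequality, $\max_x|\hat R(x)|\le B^{-7/6}$ with probability $1-o(1)$. Property 2 now follows from Lemma 3. ∎

Put $A=\{a_1,\dots,a_L\}$. The matrix $\mathcal H$ contains a copy of $H$ on every translate of $A$ and of $-A$. The next lemma shows that a sparse vector gains nothing by combining copies.

**Lemma 5 (The copies decouple).** *Uniformly over unit vectors $y$ with $\|y\|_0\le\kappa B$,*
$$-\lambda_\kappa^-(E)-o(1)\le y^*\mathcal Hy\le\lambda_\kappa^+(E)+o(1).$$

*Proof.* Call the sets $v+A$ and $v-A$ *stars*. By property 1 of Lemma 4, two distinct stars of the same sign share at most one point, and two of opposite signs share at most two. Call $x,x'$ *adjacent* if $x-x'=a_i-a_l$ with $i\ne l$. An adjacent pair lies in exactly one star of each sign.

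*One star.* Suppose $y$ is supported in a star, and index its entries by $1,\dots,L$. Let $\nu_j=B^{-1/2}\sum_{b(i)=j}y_i$, and let $\pi_j$ be the fraction of block $j$ on which $y$ is nonzero. Then $\sum\pi_j\le\kappa$, and $\sum|\nu_j|^2/\pi_j\le1$ by Cauchy–Schwarz. Since $y^*\mathcal Hy=\nu^*E'\nu+O(1/B)$, the bounds hold in this case.

*Heavy stars.* In general let $S$ be the support of $y$. Call a star *heavy* if it contains at least $B^{3/4}$ points of $S$. Any $h$ heavy stars cover at least $hB^{3/4}-h^2$ points of $S$, which is impossible for $h=\lceil2\kappa B^{1/4}\rceil$ and large $B$. So there are $O(B^{1/4})$ heavy stars, and only $O(B^{1/2})$ points lie in more than one of them.

For each heavy star, take the points of $S$ that lie in it and in no other heavy star. These sets are disjoint. By the one-star case, the corresponding block diagonal part of $\mathcal H$ satisfies the required bounds.

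Every other nonzero entry of $\mathcal H$ on $S\times S$ is of one of two kinds. It may involve a point in several heavy stars; there are $O(B^{3/2})$ such entries. Otherwise it corresponds to a *light pair*, meaning an adjacent pair contained in no heavy star.

*Light pairs.* Let $d(u)$ be the number of light pairs in $S$ containing $u$. Then $\sum_ud(u)^2$ counts the triples $(x,u,x')$ in which both $\{x,u\}$ and $\{u,x'\}$ are light. Write $x-u=a_i-a_j$ and $u-x'=a_k-a_l$.

- If $j=k$ or $i=l$, then $x'$ lies in one of the two stars through $x$ and $u$. Neither is heavy, so $(x,u)$ leaves at most $2B^{3/4}$ choices for $x'$.
- Otherwise $x-x'=a_i+a_k-a_j-a_l$ with $\{i,k\}\cap\{j,l\}=\emptyset$. By property 1, $(x,x')$ determines both multisets, which leaves at most four choices for $u$.

Hence $\sum d(u)^2=O(B^{11/4})$, and Cauchy–Schwarz gives $\sum d(u)=O(B^{15/8})$. Each entry of $\mathcal H$ is $O(1/B)$. The part outside the blocks therefore has Frobenius norm $O(B^{-1/16})$. ∎

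To select the rows we use an inequality of Rudelson and Vershynin [15]; see [12, Lemma 12.36] for the complex case. Let $v_1,\dots,v_M\in\mathbb C^N$ have entries of modulus at most one, let $2\le s\le M\le N$, and let $\varepsilon_j$ be independent uniform signs. Then
$$\mathbb E\sup_y\Big|\sum_j\varepsilon_j|\langle v_j,y\rangle|^2\Big|\le C_0\sqrt s\,\log^2N\;\sup_y\Big(\sum_j|\langle v_j,y\rangle|^2\Big)^{1/2}. \tag{7}$$
The suprema are over $s$-sparse unit vectors, and $C_0$ is an absolute constant.

*Proof of Theorem 5.* Draw $M=\lceil C_1B\log^4N\rceil$ frequencies independently, with probabilities proportional to $w(\theta(\omega))$. Let $F$ be the resulting normalised Fourier matrix. Then $\mathbb E\,F^*F=\Gamma/\Gamma(0,0)$, and $\Gamma(0,0)=1+o(1)$.

On a support of size at most $\kappa B$, the entrywise error in Lemma 4 has operator norm $O(B^{-1/6})$. By Lemma 5, the quadratic form of $\mathbb E\,F^*F$ therefore satisfies assertion 1 with $o(1)$ in place of $\epsilon$.

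Let $Z$ be the supremum of $|y^*(F^*F-\mathbb E\,F^*F)y|$ over $\lfloor\kappa B\rfloor$-sparse unit vectors. Symmetrisation, (7) and Jensen's inequality give
$$\mathbb EZ\le2C_0\sqrt{\kappa/C_1}\,\big(\mathbb EZ+2+\lambda_\kappa^+(E)\big)^{1/2}.$$
For large $C_1$ it follows that $Z\le\epsilon/2$ with probability at least $3/4$.

Each frequency has probability $O(B^{1/10}/N)$, and $M\le B^2$ for large $C$. So the frequencies are distinct with probability $1-o(1)$. Fix an outcome with both properties and call the set of frequencies $\Omega$. This proves assertion 1.

For assertion 2, put $z^\sharp(a_i)=z_{b(i)}$, with zeros elsewhere. Let $d_\omega=\sum_xz^\sharp(x)e(\omega x/N)$ for $\omega\in\Omega'=\Omega\cup(-\Omega)$. By Lemma 3 and conjugation, $d_\omega=O(\sigma\sqrt B)$.

Consider the equations $\sum_xu(x)e(\omega x/N)=d_\omega$ for $\omega\in\Omega'$. By duality, the least $\ell^1$ norm of a complex solution is
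$$\sup_{v\ne0}\frac{|\sum_\omega v_\omega d_\omega|}{\max_x|\sum_\omega v_\omega e(\omega x/N)|}\le\|d\|_2=O(\sigma\sqrt{MB}).$$
The inequality holds because the denominator is at least $\|v\|_2$, by Parseval's identity.

The real part of a solution is again a solution, since $z^\sharp$ is real and $\Omega'$ is symmetric. For real $u$ there are at most $2M$ independent real equations, so some real $\ell^1$ minimiser has at most $2M$ nonzero entries. Hölder's inequality gives
$$\|u\|_p^p\le(2M)^{1-p}\|u\|_1^p=O(M\sigma^p).$$
This is $o(B)$ when $C\ge500n/p$. By construction $F_\Omega(z^\sharp-u)=0$. ∎

*Proof of Theorems 2 and 3.* Suppose that $z\in\mathcal N(\Psi)$ and $|T|=m_1$ satisfy
$$g:=\|z_T\|_p^p-\|z_{T^c}\|_p^p>0,$$
and let $\kappa>tm_1$. Apply Theorem 5 with $B=\lfloor m/m_1\rfloor$ and a tolerance less than $g$ and small compared with $\epsilon$. For large $m$ we have $\lceil tm\rceil\le\kappa B$. After enlarging $C$, the stated range of $N$ lies within that of Theorem 5.

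Let $T^\sharp$ be the set of the $m_1B\le m$ copies of $T$, and put $v=z^\sharp-u$. Subadditivity of $|\cdot|^p$ gives
$$\|v_{T^\sharp}\|_p^p-\|v_{(T^\sharp)^c}\|_p^p\ge gB-\|u\|_p^p>0.$$
So $v_{T^\sharp}$ is not recovered: $-v_{(T^\sharp)^c}$ has the same measurements and a smaller $\ell^p$ norm.

For Theorem 2, use Lemma 2 with $\delta=\Delta(t)+\epsilon/2$.

For Theorem 3, take $t=2$ and the dictionary of [8], namely $\Psi^T\Psi=I-zz^T/\|z\|_2^2$. Here $z$ has $m_1$ entries equal to $1$ and $m_1/\eta$ equal entries slightly below $\eta^{1/p}$, with $\eta$ rational and close to $\eta_p$. Then $g>0$ and $\lambda_\kappa^+=0$. Cauchy–Schwarz gives $\lambda_\kappa^-\le\max_\pi\sum\pi_iz_i^2/\|z\|_2^2$. For $\kappa$ close to $2m_1$, this bound is arbitrarily close to
$$\lambda=\frac{1+\eta_p^{2/p}}{1+\eta_p^{2/p-1}}=\frac{2\eta_p}{2-p}.$$
With $a=\sqrt{2/(2-\lambda)}$ we obtain $\delta_{2m}(aF_\Omega)\le\lambda/(2-\lambda)+\epsilon=\delta(p)+\epsilon$. ∎

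## 4 Pairs of orthonormal bases

Put $V=U_2^TU_1$. The null vectors of $[U_1,U_2]$ are the pairs $(a,-b)$ with $Va=b$, or equivalently $V^Tb=a$. The constant $\delta_k$ is the largest norm of a submatrix of $V$ whose numbers of rows and columns sum to at most $k$. Restricted eigenvalues are symmetric about $1$, so re-scaling cannot lower the RIC.

*Proof of Theorem 4, part 1.* Suppose $z=(a,-b)$ violates (1) with $p=1$, and that $\delta=\delta_{2m}<1$.

For a set $J$ of largest entries of $z$, write
$$r=2m-|J|,\qquad S=\|z_{J^c}\|_1,\qquad h=\|z_J\|_2/\sqrt r.$$
Start with $|J|=m$, for which $S^2\le r\|z_J\|_2^2$, that is, $S\le rh$. While $r\ge2$ and the largest remaining modulus $x$ exceeds $h/2$, move that entry into $J$. The inequality is preserved, because
$$(S-x)^2\le(rh-x)^2\le(r-1)rh^2+x^2\le(r-1)\big(\|z_J\|_2^2+x^2\big).$$
When the process stops, either $r=1$ or all remaining moduli are at most $h/2$. Scale so that $\|z_J\|_2=1$.

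Let $a',b'$ be the parts of $a,b$ outside $J$, with $\ell^1$ norms $s_1rh$ and $s_2rh$. Then $s_1+s_2\le1$. Applying (2) at the levels $h\max(s_i,\frac12)$ gives
$$\|a'\|_{(r)}+\|b'\|_{(r)}\le\sum_{i=1}^2\sqrt{s_i\max(s_i,\tfrac12)}\le\max_{0\le s\le1/2}\big(\sqrt{s/2}+1-s\big)=\tfrac98. \tag{8}$$

Write $a_J=\alpha\hat a$ and $b_J=\beta\hat b$, with $\alpha,\beta\ge0$ and $\alpha^2+\beta^2=1$. Here $\hat a,\hat b$ are unit vectors, or zero if their coefficient vanishes. Put $g=\hat b^TV\hat a$ and $W=\sqrt{\delta^2-g^2}$.

The vector $V^T\hat b$ has norm at most $\delta$ on the support of $\hat a$ together with any $r$ further coordinates. Its norm on those $r$ coordinates alone is therefore at most $W$. Since $\beta=\langle V^T\hat b,a\rangle$, Cauchy–Schwarz with weights $\pi_i$ gives the first inequality below. The second follows by symmetry:
$$|\beta-g\alpha|\le W\|a'\|_{(r)},\qquad|\alpha-g\beta|\le W\|b'\|_{(r)}.$$

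By (8), both $(1-g)(\alpha+\beta)$ and $(1+g)|\alpha-\beta|$ are at most $9W/8$. Now use $(\alpha+\beta)^2+(\alpha-\beta)^2=2$. With $R=64/81$ and $\xi=1+g^2$, we get
$$\delta^2\ge g^2+R\frac{(1-g^2)^2}{1+g^2}=(1+R)\xi+\frac{4R}\xi-1-4R\ge4\sqrt{R(1+R)}-1-4R.$$
The last number is $(32\sqrt{145}-337)/81>0.596>0.77^2$. ∎

*Proof of Theorem 4, part 2.* We distribute the null vector of [8] unevenly between the two bases. Let $K=\lfloor m/\sqrt2\rfloor$, and fix $\ell$ slightly below $1+\sqrt2$.

Let $a$ have $K$ entries $K^{-1/2}$. Let $b$ have $m-K$ entries $K^{-1/2}$ and $\lfloor\ell m\rfloor$ further equal entries, chosen so that $\|b\|_2=1$. The further entries have total mass $K^{-1/2}\sqrt{\lfloor\ell m\rfloor(2K-m)}$. For large $m$ this is less than $mK^{-1/2}$, so $(a,-b)$ violates (1) strictly.

Pad $a,b$ with zeros to a large dimension $n$, and let $P$ be a normalised $n\times n$ Hadamard matrix. Set
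$$d=Pa-b,\qquad V=\big(I-2dd^T/\|d\|_2^2\big)P.$$
Then $V$ is orthogonal and $Va=b$. For fixed $m$, we have $V=ba^T+O(n^{-1/2})$ entrywise. So $\delta_{2m}([V,I])$ tends to the maximum of $\|a_S\|_2\|b_{S'}\|_2$ over $|S|+|S'|\le2m$.

Let $m\to\infty$ and then $\ell\to1+\sqrt2$. Writing $|S|=xm$, the square of this maximum tends to
$$\max_{0\le x\le1/\sqrt2}\sqrt2\,x\Big[\sqrt2-1+\big(1+\tfrac1{\sqrt2}-x\big)(3\sqrt2-4)\Big].$$
The function increases on this interval, and its value at the right endpoint is $4\sqrt2-5$. ∎

## 5 Discussion

For large $m$, partial Fourier matrices satisfy a better RIC condition than general dictionaries, and the whole difference is explained by their unit norm columns. Translation invariance does not help further, because the translates of a sufficiently generic null vector hardly interact on sparse sets. The examples of [8] are therefore not a side effect of minimal redundancy. They persist with $O(m\log^4N)$ Fourier rows, including when $N$ is prime.

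Our frequency sets are chosen adversarially. The results describe what a bound on the RIC can certify, and say nothing against uniformly random sampling. For random ensembles the RIC analysis is known to be pessimistic [3], and recovery need not imply a good RIC at all [4].

Several questions remain open.

- Because of the factor $\Lambda_k$, Theorem 1 improves on $\delta_{2m}<1/\sqrt2$ only for fairly large $m$; $m\ge130$ suffices. We have not shown that $\delta_{2m}<\sqrt3-1$ is enough for every $m$.
- The exponent $14$ is not optimised, and the threshold could differ when $N$ is proportional to $m$.
- For $p<1$ we have treated only re-scaled Fourier matrices.
- The two bounds in Theorem 4 do not meet.

## Appendix

*Proof of Lemma 3.*

**The weight.** Let $\mathcal G$ be the standard complex Gaussian measure. Let $q_1,\dots,q_n$ be real orthonormal eigenvectors of $\Psi^T\Psi$, with eigenvalues $\lambda_j$. Choose smooth, compactly supported, radial functions $\varphi_j\ge0$ on $\mathbb C$ with $\int\varphi_j\,d\mathcal G=1$, as follows.

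- If $\lambda_j>0$, fix $\varphi_j$ with $\int|\zeta|^2\varphi_j\,d\mathcal G=\lambda_j$. A convex combination of two bumps, one on each side of $|\zeta|^2=\lambda_j$, will do.
- If $\lambda_j=0$, let $\varphi_j$ be a multiple of $\phi(\zeta/\sigma)$, for a fixed bump $\phi$ supported in the unit disc. The multiplier is $O(\sigma^{-2})$.

Put $\varphi(g)=\prod_j\varphi_j(q_j^Tg)$ for $g\in\mathbb C^n$. The probability measure $\varphi\,d\mathcal G$ has real covariance $I+E'$, with $E'=E+O(\sigma^2)$. Define
$$w(\theta)=\varphi(g(\theta)),\qquad g_j(\theta)=B^{-1/2}\sum_{b(i)=j}\theta_i.$$
Since $z$ lies in the span of the $q_j$ with $\lambda_j=0$, assertion 1 follows.

**Fourier coefficients.** By Fourier inversion and scaling, for each fixed $q\ge0$,
$$\varphi(g)=\int_{\mathbb C^n}e^{i\operatorname{Re}\xi^*g}f(\xi)\,d\xi,\qquad\int(1+|\xi|)^q|f(\xi)|\,d\xi=O(\sigma^{-2n-q}).$$
For $q\le6$ this bound is $O(K)$, where $K=B^{1/10}$.

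At $g=g(\theta)$ the exponential is the product, over $i\le L$, of the factors
$$\exp\big(i\operatorname{Re}(\bar\xi_{b(i)}\theta_i)/\sqrt B\big). \tag{9}$$
The $h$th Fourier coefficient of (9) has modulus $|J_h(u)|\le\min(1,u)^{|h|}$, where $u=|\xi_{b(i)}|/\sqrt B$ and $J_h$ is the Bessel function. Hence $\hat w(h)=O(KB^{-2})$ whenever $\|h\|_1\ge4$.

The function $w$ is invariant under a common rotation of all the $\theta_i$. So $\hat w(h)=0$ unless $\sum_ih_i=0$. This leaves only the constant term and the coefficients of $\theta_i\bar\theta_l$.

For these, use $J_0(u)=e^{-u^2/4}+O(u^4)$ and $J_1(u)=u/2+O(u^3)$. For uniform $\theta$ and $i\ne l$ they give
$$\mathbb E\,e^{i\operatorname{Re}\xi^*g(\theta)}=e^{-|\xi|^2/4}+O(|\xi|^4/B),$$
$$B\,\mathbb E\,\theta_i\bar\theta_l\,e^{i\operatorname{Re}\xi^*g(\theta)}=-\tfrac14\xi_{b(i)}\bar\xi_{b(l)}\,e^{-|\xi|^2/4}+O\big((1+|\xi|)^6/B\big).$$
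The first main term is $\int e^{i\operatorname{Re}\xi^*g}\,d\mathcal G$. The second is the $(b(i),b(l))$ entry of $\int(gg^*-I)\,e^{i\operatorname{Re}\xi^*g}\,d\mathcal G$. Integrating against $f$ yields
$$w_0:=\mathbb E\,w=1+O(K/B),\qquad\mathbb E\,w\,\theta_i\bar\theta_l=H_{il}+O(KB^{-2}).$$
Thus $r_0=w-w_0-\sum_{i\ne l}H_{il}\theta_i\bar\theta_l$ has all its Fourier coefficients $O(KB^{-2})$. Also $\|r_0\|_{L^2}=O(K)$ and $\|r_0\|_\infty=O(B)$.

**Truncation.** Restrict the integral for $w$ to $|\xi|\le B^{1/4}$. By the moment bound with $q=16$, this changes $w$ by $O(B^{-3})$. Then replace each factor (9) by the degree $15$ Taylor polynomial of the exponential. Each factor changes by at most $B^{-4}$, so $w$ changes by a further $O(KB^{-3})$.

Let $r$ be obtained from $r_0$ by these changes to $w$. It has degree at most $15$ in each variable and is uniformly within $O(B^{-2})$ of $r_0$. It therefore obeys the same three bounds as $r_0$, and
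$$\sum_h|\hat r(h)|^6\le\max_h|\hat r(h)|^4\,\|r\|_{L^2}^2=O(K^6B^{-8})=O(B^{-7.4}).\qquad∎$$
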